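\documentclass[11pt]{article}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\nm}[1]{\|#1\|_{L_p}}
\newcommand{\nr}[1]{\|#1\|_{L_r}}

\title{On Approximating 1-Center between the $\ell_2$ and $\ell_\infty$ Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete 1-center of $n$ points in $\R^d$ is the input point whose largest distance to the others is smallest. Abboud, Bateni, Cohen-Addad, Karthik C.~S., and Seddighin showed that finding it conditionally requires quadratic time in the $\ell_p$-metric for every finite $p$, although it is easy for $p=\infty$. We ask what happens between $p=2$ and $p=\infty$ once approximation is allowed, and answer for two time budgets.
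\begin{itemize}
\item \textbf{Subquadratic time.} For every $p\in[1,\infty]$, we compute a $(1+\eps)$-approximation in time $\tO_\eps(nd+n^{2-\delta})$, where $\delta=\Omega(\eps/\log(1/\eps))$. The bound does not depend on $p$. For large $p$, this order of $\delta$ is optimal among locality-sensitive filters.
\item \textbf{Near linear time.} Every finite $p$ has a sharp threshold $\gamma_p$. Any factor above it is achieved with $O(n\log^2n)$ distance evaluations. Any factor below it requires $\Omega(n^2)$ evaluations from algorithms that see only distances, and nearly linear space from streaming algorithms with polylogarithmically many passes. We show that $\gamma_p=2^{1/p}$ for $p\le2$, and that $\gamma_p$ is exponentially close to $1+2^{-1/p}$ for large $p$. For every finite $p>2$, the center is strictly harder to approximate in a stream than the diameter.
\end{itemize}
When the center is chosen from a separate set of facilities, the threshold is $10^{1/4}$ for $p=4$ and tends to $1+\sqrt2$ as $p$ grows.
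\end{abstract}

\section{Introduction}

One way to summarize a data set is to name the member that is never too far from any other. For a set $P$ of $n$ points in $\R^d$ under the $\ell_p$-metric, let $\cost(x):=\max_{y\in P}\|x-y\|_p$. The \emph{discrete 1-center} problem asks for a point of $P$ of least cost. Trying every pair takes $O(n^2d)$ time. At the other extreme, the triangle inequality makes every input point a 2-approximation.

Abboud et al.~\cite{ABC} studied how the complexity of this problem depends on the metric. Under the Hitting Set Conjecture, they ruled out subquadratic exact algorithms for each finite $p$ when $d=\omega(\log n)$. They also observed that the problem is easy for $p=\infty$, where only the extreme values of each coordinate matter.

This is the reverse of what happens for nearest neighbors, where $\ell_\infty$ is the hard end of the scale and the known guarantees deteriorate as $p$ grows. For 1-center, both ends are tractable: there are subquadratic approximation schemes for $p\le2$, and a linear time algorithm for $p=\infty$. Neither reaches the middle. The schemes rest on dimension reduction, whereas for $p>2$ a sketch that preserves distances needs $d^{\Omega(1)}$ bits~\cite{BJKS}. Replacing $\ell_p$ by $\ell_\infty$ loses a factor $d^{1/p}$. This leads to our question.

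\begin{center}
\emph{Is there a value of $p$ between $2$ and $\infty$ for which 1-center is hard to approximate,\\ and how much better than the trivial factor can one do in near linear time?}
\end{center}

\subsection{Our Results}

Our first result is that no value of $p$ is hard, even if $p$ may grow with $n$ and $d$.

\begin{theorem}[see Theorem~\ref{thm:scheme} for formal statement]\label{thm:i1}
For every $\eps\in(0,1/2]$ there is $\delta=\Omega(\eps/\log(1/\eps))$ such that, for all $p\in[1,\infty]$, a randomized algorithm finds a $(1+\eps)$-approximate discrete 1-center in the $\ell_p$-metric in time $\tO_\eps(nd+n^{2-\delta})$. Neither $\delta$ nor the hidden factors depend on $p$.
\end{theorem}

The algorithm estimates the cost of every point, so it also approximates the diameter. For $d\ge n$ its running time is near linear in the input size. The analogous statement for bichromatic \emph{closest} pair is false under SETH, since Orthogonal Vectors reduces to approximating that problem in $\ell_\infty$ within any factor below 3~\cite{Ind01}.

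The proof maps a ball of $\ell_p^d$ into a space of dimension $(1/\eps)^{O(p)}$, in such a way that far pairs differ by a large amount in $e^{\Omega(\eps p)}$ times as many coordinates as near pairs, in expectation. Both quantities are exponential in $p$. The running time depends only on the ratio of their logarithms, and so $p$ cancels. The resulting $\log(1/\eps)$ cannot be removed within the method.

\begin{theorem}[see Theorem~\ref{thm:filterLB} for formal statement]\label{thm:i2}
When $p$ is at least a large constant times $\eps^{-1}\log(1/\eps)$, dimension-independent locality-sensitive filters can only achieve $\delta=O(\eps/\log(1/\eps))$.
\end{theorem}

For near linear time, the answer does depend on $p$. It is governed by a constant $\gamma_p$ (Definition~\ref{def:gamma}) that measures how much farther apart two dependent random points can be than independent ones.

\begin{theorem}[see Theorems~\ref{thm:halving} and~\ref{thm:LB} for formal statement]\label{thm:i3}
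Fix $1\le p<\infty$ and $c\ge1$.
\begin{itemize}
\item If $c>\gamma_p$, a $c$-approximate discrete 1-center can be found with $O(n\log^2n)$ distance evaluations, in $O(nd\log^2n)$ time. It can also be found in $O(\log^2n)$ passes over a stream while storing $O(\log^2n)$ points.
\item If $c<\gamma_p$, algorithms that see only distances need $\Omega(n^2)$ evaluations, and streaming algorithms need the product of passes and space to be $\Omega(n)$.
\end{itemize}
The same holds for 1-center with facilities, with a constant $\varphi_p$ in place of $\gamma_p$.
\end{theorem}

These lower bounds are unconditional. The two constants agree up to $p=2$ and later part ways. For comparison, the trivial factor with facilities is 3.

\begin{theorem}\label{thm:values}
\begin{enumerate}
\item For $1\le p\le2$, we have $\gamma_p=\varphi_p=2^{1/p}$.
\item For $p>2$, we have $2^{1-1/p}<\gamma_p\le1+2^{-1/p}$ and $\gamma_p=1+2^{-1/p}-O((4/5)^p)$.
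\item We have $\varphi_4=10^{1/4}$ and $\lim_{p\to\infty}\varphi_p=1+\sqrt2$.
\end{enumerate}
\end{theorem}

For $p\ge2$, the diameter can be estimated within any factor above $2^{1-1/p}$ in few passes and small space (Lemma~\ref{lem:diam}). The strict inequality in the second item therefore separates the center from the diameter for every finite $p>2$.

Two things are left open. We have no closed form for $\gamma_p$ when $p>2$. Also, we do not derive a superlinear time lower bound for unrestricted algorithms below $\gamma_p$ from a standard conjecture. We show only that an almost linear time algorithm there would give an almost linear time constant-factor approximation of the Hausdorff distance in high-dimensional Hamming space. We know of no such algorithm.

\subsection{Related Work}

\paragraph*{Centers and furthest neighbors.}
The exact lower bounds of~\cite{ABC} were developed further for the Hamming and Ulam metrics in~\cite{AFG,FGHK}. In $\ell_1$ and $\ell_2$, subquadratic approximation schemes follow from furthest neighbor search~\cite{GIV,Ind03}, and the polynomial method gives the saving $\delta=\widetilde\Omega(\eps^{1/3})$~\cite{ACW}. These are faster than Theorem~\ref{thm:i1} in those metrics. Our contribution is the range $2<p<\infty$, where we know of no published subquadratic scheme, and above all the uniformity in $p$. Conditional lower bounds for very small $\eps$ appear in~\cite{Rub,ABC}. For nearest neighbors with $p>2$, see~\cite{KP} and its references.

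\paragraph*{Thresholds.}
The factor $\sqrt2$ for Euclidean furthest neighbors is due to Goel, Indyk, and Varadarajan~\cite{GIV}, and Agarwal and Sharathkumar~\cite{AS} showed that it is the streaming threshold for the diameter. The range $p\le2$ of Theorem~\ref{thm:i3} is a version of this known phenomenon. Andoni, Jiang, and Zharkov~\cite{AJZ} recently studied the running time for the Hamming diameter just below the factor 2. Naor and Oleszkiewicz~\cite{NO} investigated moment inequalities closely related to those defining $\gamma_p$ and $\varphi_p$, and we use one of their theorems.

\paragraph*{Techniques.}
Rescaling coordinates at random and hashing them into buckets is the precision sampling method~\cite{AKO,And}. Andoni, B\l asiok, and Filtser~\cite{ABF} showed that a unit vector of $\ell_p$ can be sparsified to $O(\eps^{-\max(2,p)})$ coordinates for the purpose of estimating inner products additively. The powering argument, in which the saving is a ratio of logarithms, appears in Chen's algorithm for maximum inner product~\cite{Che}. For filters and their lower bounds by hypercontractivity, see~\cite{Chr,AK}. Our near linear time algorithm combines elimination by furthest points, familiar from graph radius computations~\cite{DDHV}, with the halving scheme used for medoids in~\cite{BT}. What is new there is the analysis and its tightness.

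\subsection{Organization of the Paper}
Section~\ref{sec:prelim} fixes notation and states the results we cite. Section~\ref{sec:scheme} proves Theorem~\ref{thm:i1}. Section~\ref{sec:linear} gives the near linear time algorithm and proves Theorem~\ref{thm:values}. Section~\ref{sec:LB} contains the lower bounds.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the $\ell_p$-norm, and $\nm{Z}:=(\E\|Z\|^p)^{1/p}$ for a random vector $Z$. We work on a real RAM in which floors, powers and drawing a uniform real take unit time. The notation $\tO$ hides powers of $\log n$, and $\tO_\eps$ also hides factors depending on $\eps$ alone.

\begin{definition}[Discrete 1-center with facilities~\cite{ABC}]
Given clients $P$ and facilities $F$, with $n$ points in all, find $x\in F$ minimizing $\cost(x)=\max_{y\in P}\|x-y\|$. The ordinary problem is the case $F=P$.
\end{definition}

\begin{definition}[The thresholds]\label{def:gamma}
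Let $1\le p<\infty$. We denote by $\gamma_p$ and $\varphi_p$ the least constants such that
\[
\nm{X-Y}\le\gamma_p\max\{\nm{X'-Y},\ \nm{X'-X}\}
\qquad\text{and}\qquad
\nm{X-Y}\le\varphi_p\nm{X'-Y}
\]
for every finitely supported pair $(X,Y)$ of random vectors, of any finite dimension. Here $X$ and $Y$ may be dependent, and $X'$ is a copy of $X$ independent of $(X,Y)$.
\end{definition}

The triangle inequality gives $\gamma_p\le2$ and $\gamma_p\le\varphi_p\le3$. We use the $\Omega(n)$ bound on the randomized communication complexity of set disjointness~\cite{KS}, and the following two inequalities.

\begin{theorem}[Naor and Oleszkiewicz {\cite[Theorem 1.2]{NO}}]\label{thm:NO}
If $p\ge2$ and $X,X'$ are independent and identically distributed in $\ell_p^d$, then $2\,\E\|X-\E X\|^p\le\E\|X-X'\|^p$.
\end{theorem}

\begin{theorem}[Ricard and Xu~\cite{RX}]\label{thm:RX}
If $1<r\le2$ and $f$ is a real random variable in $L_r$, then $(\E f)^2+(r-1)\nr{f-\E f}^2\le\nr{f}^2$.
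\end{theorem}

\section{A Subquadratic $1+\eps$ Approximation Algorithm for 1-center in All $\ell_p$-metrics}\label{sec:scheme}

Fix $\eps\in(0,1/2]$ and set
\[
\eta:=\frac1{\lceil16/\eps\rceil}\le\frac1{32},\qquad\delta:=\frac{\eps}{56\ln(1/\eta)}.
\]

\begin{theorem}[Estimating costs in $\ell_p$-metrics]\label{thm:scheme}
For every $p\in[1,\infty]$, a set $P$ of $n$ points in $\ell_p^d$ can be preprocessed in time $\tO_\eps(nd+n^{3/2})$ so that the following holds. For any fixed $x\in\R^d$, in time $\tO_\eps(d+n^{1-\delta})$ we obtain a number $\hat c$ that satisfies $(1-\eps)\hat c\le\cost(x)\le(1+\eps)\hat c$ with probability at least $1-n^{-2}$.
\end{theorem}

Querying every candidate and returning the one with the least estimate gives a $(1+4\eps)$-approximate center, so Theorem~\ref{thm:i1} follows by rescaling $\eps$. For $p=\infty$ it suffices to store the minimum and maximum of each coordinate, so assume $p<\infty$.

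Let $\B:=\{x:\|x\|\le2\}$. Call a pair $x,y\in\B$ \emph{far} if $\|x-y\|\ge1$, and \emph{near} if $\|x-y\|\le1-\eps$. We first reduce the dimension, then amplify the gap between far and near pairs, and finally search.

\subsection{Dimension Reduction on a Ball}

Let $m:=\lceil\eta^{-4p}\rceil$ and $\Sigma:=\eta\mathbb{Z}\cap[-4/\eta,4/\eta]$.

\begin{lemma}\label{lem:sketch}
There is a random map $G:\B\to\Sigma^m$, computable in time $O(d+m)$, for which
\[
N(x,y):=\#\{b\in[m]:|G(x)_b-G(y)_b|\ge1-2\eta\}
\]
has the following properties.
\begin{enumerate}
\item If $x,y$ are near, then $\E N(x,y)\le(1-2\eta)e^{-\eps p/2}$.
\item If $x,y$ are far, there is a random variable $N'$ with $0\le N'\le N(x,y)$, $\E N'\ge1-2\eta$ and $\E N'^2\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Independently for each $i\in[d]$, draw a uniform $u_i\in(0,1]$ and a uniform bucket $h(i)\in[m]$. Let $\bar x_i$ be $x_iu_i^{-1/p}$ rounded towards zero to a multiple of $\eta$. Let $G(x)_b$ be $\sum_{h(i)=b}\bar x_i$, clipped to $[-4/\eta,4/\eta]$.

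Fix $x,y\in\B$ and put $z:=x-y$. Call $i$ \emph{heavy} if $\bar x_i\ne0$ or $\bar y_i\ne0$. These events are independent, and the $i$th has probability at most $(|x_i|^p+|y_i|^p)/\eta^p$. The expected number of heavy coordinates is thus at most $s:=2(2/\eta)^p$. Note that
\[
s/m\le s^2/m\le(16\eta^2)^p\le\eta^p .
\]

Suppose that $x,y$ are near. Every bucket counted by $N$ contains a heavy coordinate. The expected number of buckets containing two or more is at most $s^2/m$. If a counted bucket contains exactly one heavy coordinate $i$, then $|z_i|u_i^{-1/p}\ge1-4\eta$, because clipping does not increase differences and rounding moves each value by less than $\eta$. The expected number of such $i$ is at most $\|z\|^p/(1-4\eta)^p$. Using $\eta\le\eps/16$, we get
\[
\E N\le\Big(\frac{1-\eps}{1-4\eta}\Big)^p+\eta^p\le(1-\eps+5\eta)^p\le\big((1-2\eta)(1-\eps/2)\big)^p\le(1-2\eta)e^{-\eps p/2}.
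\]

Suppose now that $x,y$ are far. Put $q_i:=|z_i|^p/\|z\|^p\le|z_i|^p$ and $w_i:=(|x_i|^p+|y_i|^p)(\eta/4)^p$. Then $\sum_iq_i=1$ and $\sum_iw_i\le2(\eta/2)^p\le\eta$. Let $N'$ count the coordinates $i$ such that $w_i\le u_i\le q_i$ and no other heavy coordinate lies in bucket $h(i)$.

For such an $i$, the condition $u_i\le q_i$ gives $|\bar x_i-\bar y_i|\ge1-2\eta$, and the condition $u_i\ge w_i$ ensures that neither value is clipped. So its bucket is counted by $N$. These coordinates are heavy, and hence lie in distinct buckets. Therefore $N'\le N$. By independence,
\[
\E N'\ge(1-s/m)\sum_i(q_i-w_i)\ge(1-\eta)^2\ge1-2\eta .
\]
Finally, $N'\le\#\{i:u_i\le q_i\}$, which has mean 1 and variance at most 1.
\end{proof}

\subsection{Amplifying the Gap}

\begin{definition}[Filter]\label{def:filter}
A \emph{$(\Lambda,\mu)$-filter} is a random finite list of pairs $(A_t,B_t)$ of subsets of $\B$ with the following properties, where $Z(x,y):=\#\{t:x\in A_t,\ y\in B_t\}$.
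\begin{enumerate}
\item[(F1)] If $x,y$ are far, then $\Pr[Z(x,y)\ge1]\ge1/4$.
\item[(F2)] If $x,y$ are near, then $\E Z(x,y)\le\mu$.
\item[(F3)] In expectation, each point lies in at most $\Lambda$ sets $A_t$ and at most $\Lambda$ sets $B_t$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:filter}
For every integer $k\ge1$ there is a filter with $L\le2\eta^{-7pk}$ pairs and $\mu=2e^{-\eps pk/2}$. The sets containing a given point can be found in time $O(k^2(d+m)+kL)$.
\end{lemma}

\begin{proof}
Let $K:=m|\Sigma|\le18\eta^{-4p-2}$, so that $K/(1-2\eta)\le\eta^{-7p}$. Set $L:=\lceil(K/(1-2\eta))^k\rceil$.

Draw independent maps $G_{l,j}$ from Lemma~\ref{lem:sketch}, for $l\in[k]$ and $j\in[3k]$. All $L$ pairs share these maps, which is why $d$ is not multiplied by $L$ in the running time. For each $t\in[L]$, draw fresh uniform triples $(j_l,b_l,\sigma_l)\in[3k]\times[m]\times\Sigma$ for $l\in[k]$, and let
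\[
A_t:=\{x:G_{l,j_l}(x)_{b_l}=\sigma_l\text{ for all }l\},\qquad
B_t:=\{y:|G_{l,j_l}(y)_{b_l}-\sigma_l|\ge1-2\eta\text{ for all }l\}.
\]
Fix $x,y$, and let $N_{l,j}$ be the value of $N(x,y)$ for $G_{l,j}$. Conditioned on the maps, $Z(x,y)$ is binomial with $L$ trials and success probability $V/K^k$, where
\[
V:=\prod_{l=1}^k\Big(\frac1{3k}\sum_{j=1}^{3k}N_{l,j}\Big).
\]
The $k$ factors are independent. For a near pair, this gives $\E Z=L(\E N/K)^k\le2e^{-\eps pk/2}$.

For a far pair, define $V'\le V$ in the same way from the variables $N'$, and let $\nu:=\E N'\ge1-2\eta$. Then $\E V'=\nu^k$. Since $\nu^2\ge2/3$,
\[
\E V'^2\le\Big(\nu^2+\frac2{3k}\Big)^k\le e\,\nu^{2k}.
\]
The variable $Z$ stochastically dominates a variable $Z'$ that is conditionally binomial with parameters $L$ and $V'/K^k$. We have $\lambda:=\E Z'\ge1$ and $\E Z'^2\le\lambda+e\lambda^2$. By Cauchy--Schwarz, $\Pr[Z'\ge1]\ge\lambda^2/\E Z'^2\ge1/(1+e)>1/4$.
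\end{proof}

For very large $p$, even $k=1$ is too expensive. In that case the gap is already polynomial in $n$, and no amplification is needed.

\begin{lemma}\label{lem:list}
A set $P\subseteq\B$ of $n$ points can be preprocessed in time $\tO(nd+n^{3/2})$ so that each $x\in\B$ determines a random list of points of $P$ with the following properties. The multiplicity $Z(x,y)$ of $y$ in the list satisfies (F1) and (F2) with $\mu=2n^{-\delta}$. For any $T$, the first $T$ entries can be produced in time $\tO(d+\sqrt n+T)$.
\end{lemma}

\begin{proof}
Let $k:=\lfloor\ln n/(14p\ln(1/\eta))\rfloor$.

If $k\ge1$, apply Lemma~\ref{lem:filter}. We have $m,L\le2\sqrt n$. Also $k\ge\ln n/(28p\ln(1/\eta))$, so $e^{-\eps pk/2}\le n^{-\delta}$. Store every set $B_t\cap P$. The list of $x$ is the concatenation of those with $x\in A_t$.

If $k=0$, then $e^{-\eps p}\le n^{-\delta}$. Draw independent uniform $u_i\in(0,1]$, and list $y$ once for each $i$ with $|x_i-y_i|^p\ge u_i$. For each $i$, these points form a prefix and a suffix of $P$ sorted by the $i$th coordinate, so it suffices to store the $d$ sorted orders. A near pair has $\E Z\le(1-\eps)^p\le n^{-\delta}$. A far pair has $\Pr[Z=0]\le\prod_i(1-q_i)\le1/e$, with $q_i$ as in Lemma~\ref{lem:sketch}.
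\end{proof}

\subsection{Estimating the Cost}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
If $n^\delta<32$, then $n=O_\eps(1)$ and we use brute force. Assume $n^\delta\ge32$.

We first give a test, for $P\subseteq\B$ and $x\in\B$, that accepts if some point of $P$ is far from $x$ and rejects if all are near. Build $M=O_\eps(\log n)$ independent copies of the structure of Lemma~\ref{lem:list}. A copy \emph{overflows} if the list of $x$ is longer than $64n^{1-\delta}$, and we then stop reading it. An overflowing copy votes for every point of $P$. Any other copy votes once for each point on its list. Accept if some point gets at least $3M/16$ votes. With a single counter for the overflows, this takes time $\tO_\eps(d+n^{1-\delta})$.

A point far from $x$ gets each vote with probability at least $1/4$. If all points are near $x$, a list has expected length at most $2n^{1-\delta}$, and so overflows with probability at most $1/32$. Each point then gets each vote with probability at most $2n^{-\delta}+1/32<1/8$. By Hoeffding's inequality and a union bound, the test errs with probability at most $ne^{-\Omega(M)}$.

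For general $P$, translate so that $0\in P$, and let $R:=\max_{y\in P}\|y\|$. We may assume $R>0$. Every $x$ satisfies
\[
\max\{\|x\|,R/2\}\le\cost(x)\le\|x\|+R .
\]
Prepare the test for $P/r\subseteq\B$ at each of the $O_\eps(1)$ scales $r=(R/2)(1+\eps)^j\le2R/\eps$, $j\ge0$. If $\|x\|\ge R/\eps$, return $\|x\|$. Otherwise test $x/r$ at all scales $r\ge\|x\|/2$, and return the largest accepted scale $\hat c$.

Suppose that no test errs. The largest scale $r\le\cost(x)$ exceeds $\cost(x)/(1+\eps)\ge\|x\|/2$, so it is tested and accepted. Hence $\cost(x)\le(1+\eps)\hat c$. Every tested scale with $\cost(x)\le(1-\eps)r$ is rejected, so $\cost(x)>(1-\eps)\hat c$.
\end{proof}

\section{A Near Linear Time Approximation Algorithm for 1-center in $\ell_p$-metrics}\label{sec:linear}

\subsection{The Algorithm}

For $v\in F$, let $f(v)$ be a client furthest from $v$, with ties broken by index. The \emph{witnesses} of $v$ are $f(v)$ and $v$ itself in the ordinary problem, and $f(v)$ alone in the problem with facilities. In both cases, witnesses are clients. For $\eps\in(0,1)$, put $\kappa:=\eps/(4\cdot3^p)$ and $s:=\lceil4\kappa^{-1}\ln n\rceil$.

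\paragraph*{Algorithm.} Start with $S:=F$, and repeat the following round until $S$ is empty.
\begin{enumerate}
\item Sample $s$ independent uniform points of $S$. Compute their costs and witnesses.
\item Give each $x\in S$ a \emph{score}, equal to its largest distance to one of these witnesses.
\item Keep in $S$ only the $\lfloor|S|/2\rfloor$ points of least score, with ties broken by index.
\end{enumerate}
Return the point of least cost among all those sampled.

\begin{theorem}[Approximation above the threshold]\label{thm:halving}
With probability $1-O(1/n)$, the algorithm returns a $(1+\eps)\gamma_p$-approximate discrete 1-center, or a $(1+\eps)\varphi_p$-approximate one in the problem with facilities. It evaluates $O(sn\log n)$ distances and takes time $O(snd\log n)$. It can be run in $O(\log^2n)$ passes while storing $O(s\log n)$ points and numbers.
\end{theorem}

\begin{proof}
Let $r$ be the optimal cost, and let $\gamma$ be $\gamma_p$ or $\varphi_p$ as appropriate. In a given round, call $x\in S$ \emph{good} if $\cost(x)\le(1+\eps)\gamma r$. Call it \emph{exposed} if more than $\kappa|S|$ points of $S$ have a witness at distance more than $r$ from $x$. By the choice of $s$, with probability $1-O(1/n)$ two things hold in all rounds. Every exposed point has score more than $r$, and a good point is sampled whenever at least a quarter of $S$ is good.

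Consider the round in which a fixed optimal center is discarded. Its score is at most $r$, and so is the score of every point kept. Thus more than half of $S$ is not exposed. We claim that at least a quarter of $S$ is good, which proves the approximation guarantee.

Otherwise, the set $H$ of points of $S$ that are neither exposed nor good has size at least $|S|/4$. Let $X,X'$ be independent and uniform in $H$, and let $Y:=f(X)$. Since $X'$ is not exposed, $\Pr[\|X'-Y\|>r]\le4\kappa$. Moreover $X'$ is within $r$ of some client, and any two clients are within $2r$ of each other, so $X'$ is within $3r$ of every client. Hence
\[
\E\|X'-Y\|^p\le r^p+4\kappa(3r)^p=(1+\eps)r^p .
\]
In the ordinary problem $X$ is one of its own witnesses, so the same bound holds for $\E\|X'-X\|^p$. Definition~\ref{def:gamma} now gives $\nm{X-Y}\le(1+\eps)\gamma r$. But $\|X-Y\|=\cost(X)>(1+\eps)\gamma r$ always, a contradiction.

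There are $O(\log n)$ rounds, each with $O(sn)$ evaluations. In a stream, store the witnesses of each round, together with the score and index of the last point kept. These determine whether an arriving point is in $S$. Step~1 takes two passes, the first for reservoir sampling. Randomized selection finds the cutoff of step~3 in $O(\log n)$ passes with high probability.
\end{proof}

\subsection{The Value of the Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:values}]
\emph{Item 1.} Taking $X$ to be a uniform sign and $Y=-X$ shows $\gamma_p\ge2^{1/p}$. For random vectors in a Hilbert space,
\[
\E\|X-Y\|_2^2\le2\operatorname{Var}X+2\operatorname{Var}Y+\|\E X-\E Y\|_2^2\le2\,\E\|X'-Y\|_2^2 .
\]
For $p\le2$, Schoenberg's classical embedding $\psi$ into Hilbert space satisfies $\|\psi(x)-\psi(y)\|_2^2=\|x-y\|^p$. Hence $\varphi_p\le2^{1/p}$.

\medskip\noindent\emph{Item 2.} By Theorem~\ref{thm:NO} and Jensen's inequality,
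\[
\nm{X-Y}\le\nm{X-\E X}+\nm{\E X-Y}\le2^{-1/p}\nm{X'-X}+\nm{X'-Y},
\]
so $\gamma_p\le1+2^{-1/p}$. For the lower bounds, let $(X,Y)$ equal $(a,-b)$ with probability $q$ and $(0,w)$ otherwise, where $a,b,w>0$. Then
\begin{gather*}
\E|X-Y|^p\ge q(a+b)^p,\qquad\E|X'-X|^p\le2qa^p,\\
\E|X'-Y|^p\le q^2(a+b)^p+q|a-w|^p+qb^p+w^p .
\end{gather*}
First take $a=1$, $b=1+w/2$ and $q=w^{p/2}$, and let $w\to0$. Since $p>2$, we have $q=w^p/q=o(w)$. The last bound is therefore $q(2-pw/2+o(w))$, which is at most $2q$ for small $w$. It follows that $\gamma_p^p\ge(2+w/2)^p/2>2^{p-1}$.

Next take $q=4^{-p}$, $a=4\cdot2^{-1/p}$, $b=4$ and $w=4/5$. The three bounds give $\nm{X-Y}\ge1+2^{-1/p}$, $\nm{X'-X}\le1$ and $\nm{X'-Y}^p\le1+3(4/5)^p$. This proves the asymptotic formula.

\medskip\noindent\emph{Item 3.} The $p$th power of the inequality defining $\varphi_p$ can be summed over coordinates, so it suffices to consider real variables. Let $(X',Y')$ be an independent copy of $(X,Y)$, and put $Z:=X-Y$ and $Z':=X'-Y'$. Since $Z+Z'=(X-Y')+(X'-Y)$, we have $\nm{Z+Z'}\le2\nm{X'-Y}$, with equality if $X=-Y=Z/2$. Therefore
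\[
\varphi_p=\sup_Z\frac{\nm{Z}}{\nm{(Z+Z')/2}},
\]
where $Z$ ranges over nonzero finitely supported real random variables.

For $p=4$, write $Z=a+W$ with $\E W=0$ and $\E W^2=v$. Expanding both sides verifies that
\[
\tfrac52\,\E(Z+Z')^4-4\,\E Z^4=\E(W^2+12aW-v)^2+(6a^2-4v)^2 .
\]
The right side is nonnegative. It vanishes when $a=1$ and $W$ is the mean-zero variable supported on the two roots of $w^2+12w-3/2$, for then $v=3/2$. Hence $\varphi_4^4=16\cdot\frac58=10$.

For the limit, put $t:=1+\sqrt2$, so that $t-1/t=2$. Let $Z$ equal $t$ with probability $t^{-p}$, and $-1/t$ otherwise. Then $\nm Z\ge1$ and $\E|(Z+Z')/2|^p\le4t^{-p}$, so $\varphi_p\ge4^{-1/p}t$.

Conversely, we show that $\varphi_p\le16^{1/p}t$. Suppose that $\nm Z=1$ and $Q:=\E|(Z+Z')/2|^p<t^{-p}/16$. Let $z_0$ be a median of $Z$. With probability at least $1/4$ we have $|(Z+Z')/2|\ge|z_0|$, and so $|z_0|<1/t$. After a change of sign, we may assume $\E[Z^p;Z\ge0]\ge1/2$. There are two cases.
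\begin{itemize}
\item Suppose $\E[Z^p;0\le Z<t]\ge1/4$. When $Z,Z'\in[0,t)$ we have $(Z+Z')/2\ge ZZ'/t$. Hence $Q\ge t^{-p}/16$.
\item Suppose $\E[Z^p;Z\ge t]\ge1/4$. When $Z\ge t$ and $Z'\ge z_0$ we have $(Z+Z')/2\ge Z(1-t^{-2})/2=Z/t$. Hence $Q\ge t^{-p}/8$.
\end{itemize}
Both cases contradict the assumption on $Q$.
\end{proof}

For the comparison with the diameter, we record an algorithmic form of Jung's theorem in $\ell_p$~\cite{Pic}. The proof is a standard use of multiplicative weights.

\begin{lemma}\label{lem:diam}
For $2\le p<\infty$, the diameter $\Delta$ of $P$ can be estimated within a factor $(1+O(\eps))2^{1-1/p}$ in $O(T)$ passes while storing $O(T)$ points, where $T:=\lceil2^p\eps^{-2}\ln n\rceil$.
\end{lemma}

\begin{proof}
Let $U\in[\Delta,2\Delta]$ be twice the cost of any input point. In pass $t$, compute the mean $z_t$ of $P$ under the weights $(1+\eps)^{g_1(y)+\dots+g_{t-1}(y)}$, where $g_j(y):=\|y-z_j\|^p/U^p\in[0,1]$. By Theorem~\ref{thm:NO}, the weighted average of $g_t$ is at most $\Delta^p/(2U^p)$. The total weight therefore grows by a factor of at most $1+\eps\Delta^p/(2U^p)$ in each pass. So every $y\in P$ satisfies
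\[
\ln(1+\eps)\sum_{t\le T}g_t(y)\le\ln n+\frac{T\eps\Delta^p}{2U^p}.
\]
By convexity, the average $\bar z$ of the points $z_t$ has $\cost(\bar z)^p\le(1+O(\eps))\Delta^p/2$. Return $2\,\cost(\bar z)$, which is at least $\Delta$.
\end{proof}

\section{Hardness of Approximation of 1-center in $\ell_p$-metrics}\label{sec:LB}

\subsection{Lower Bounds below the Threshold}

All algorithms in this subsection may be randomized, with success probability $2/3$. In the \emph{$C$-gap Hausdorff problem}, we are given $n$-element sets $A,B\subseteq\{0,1\}^D$ and $t\ge1$. We must decide whether every $a\in A$ is within Hamming distance $t$ of $B$, or some $a\in A$ is at distance at least $Ct$ from $B$. Locality-sensitive hashing solves it in time $n^{1+O(1/C)}D$.

\begin{theorem}[Hardness below the threshold]\label{thm:LB}
Fix $1\le p<\infty$ and $1\le c<\gamma_p$. Consider finding a $c$-approximate discrete 1-center in the $\ell_p$-metric.
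\begin{enumerate}
\item An algorithm that accesses the points only through their pairwise distances needs $\Omega(n^2)$ evaluations. Here the dimension is unrestricted.
\item A $k$-pass streaming algorithm needs $\Omega(n/k)$ bits of space, even for $d=O(\log n)$, and even if it only estimates the optimal cost.
\item If time $n^{1+o(1)}$ suffices for $d=O(\log n)$, then for some constant $C$ the $C$-gap Hausdorff problem can be solved in time $n^{1+o(1)}D$.
\end{enumerate}
The same holds with facilities whenever $c<\varphi_p$.
\end{theorem}

\begin{proof}
By Definition~\ref{def:gamma} and scaling, there is a finitely supported pair $(X,Y)$ with
\[
\nm{X-Y}>c,\qquad\nm{X'-Y}<1,\qquad\nm{X'-X}<1 .
\]
We may take its values and probabilities to be rational. Each construction below has points named $x$ and points named $y$. For the problem with facilities, let the former be the facilities and the latter the clients. The third inequality is then not needed.

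\medskip\noindent\emph{Item 1.} Let $(X_j,Y_j)$, $j\in[n]$, be independent copies of $(X,Y)$. They are functions on a finite probability space, and under $\nm{\cdot}$ such functions form a space isometric to some $\ell_p^d$. For a uniformly random permutation $\pi$ of $[n]$, the input consists of $x_i:=X_{\pi(i)}$ for $i\le n$ and $y_j:=Y_j$ for $j<n$. The point $x_{\pi^{-1}(n)}$ has cost less than 1 and all others have cost more than $c$, so it is the only correct output.

Evaluating the distance from $x_i$ to $y_j$ reveals only whether $\pi(i)=j$. Call a positive answer a \emph{hit}. The other distances do not depend on $\pi$. By averaging, it suffices to rule out a deterministic algorithm that makes at most $q:=\lfloor n^2/100\rfloor$ evaluations, never repeats one, and is correct with probability $2/3$ over $\pi$.

Pick $j<n$ uniformly, and obtain $\pi'$ from $\pi$ by exchanging the values $j$ and $n$. With probability at least $1/3$, the algorithm is correct on both inputs. Its outputs then differ, so the two runs diverge. The evaluation at which they first do so is a hit involving $y_j$ in one of them. By symmetry, the run on $\pi$ has a hit involving $y_j$ with probability at least $1/6$. The expected number of hits is thus at least $(n-1)/6$.

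On the other hand, let $h:=\lceil n/12\rceil$. The times of the first $h$ hits determine the run up to then, and hence $h$ values of $\pi$. For large $n$, the probability of $h$ or more hits is therefore at most
\[
\binom qh(n-h)^{-h}\le\Big(\frac{eq}{h(n-h)}\Big)^h\le2^{-h}.
\]
So the expected number of hits is at most $h+n2^{-h}<(n-1)/6$, a contradiction.

\medskip\noindent\emph{Item 2.} For each $j\in[n]$, form $(x_j,y_j)$ by concatenating $T=O(\log n)$ independent samples of $(X,Y)$ and scaling by $T^{-1/p}$. By Hoeffding's inequality, we can fix an outcome in which $\|x_j-y_j\|>c$, $\|x_i-y_j\|<1$ and $\|x_i-x_j\|<1$ for all $i\ne j$.

Given a disjointness instance $I,J\subseteq[n]$, Alice inserts $x_j$ for each $j\in I$. Bob inserts both $x_j$ and $y_j$ for each $j\notin J$. (As the inequalities are strict, he can perturb his points to avoid repetitions.) A point $x_j$ with $j\in I\cap J$ has cost less than 1, and every other candidate has cost more than $c$. So a $c$-approximation of the optimal cost decides whether $I$ and $J$ intersect. So does a $c$-approximate center, once the players check its index. The bound follows from~\cite{KS}.

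\medskip\noindent\emph{Item 3.} Put $U:=\nm{X-Y}^p$. Choose $\theta>0$ with $e^{-\theta}U>c^p$, and then $C$ with $\nm{X'-Y}^p+e^{-\theta C}U<1$. We build points $x_v$ for $v\in A\cup B$ and $y_b$ for $b\in B$ from $T=O(\log n)$ independent blocks, scaled by $T^{-1/p}$.

To form a block, select each of the $D$ positions independently with probability $1-e^{-\theta/t}$, and group the strings by their restriction to the selected positions. Draw an independent sample of $(X,Y)$ for each group. It supplies the block of $x_v$ and of $y_v$ for all strings $v$ in the group. The whole construction takes time $\tO(nD)$.

Two strings at distance $h$ share a group with probability $e^{-\theta h/t}$. By Hoeffding's inequality, with high probability all distances $\|x_v-x_w\|$ are less than 1, while $\|x_v-y_b\|$ is more than $c$ when $v,b$ are at distance at most $t$, and less than 1 when they are at distance at least $Ct$. In the first case of the Hausdorff problem, every candidate therefore has cost more than $c$. In the second, some $x_a$ has cost less than 1. Computing the cost of a $c$-approximate center tells the cases apart.
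\end{proof}

\subsection{A Lower Bound for Filters}

On $n$ mutually near points, a $(\Lambda,\mu)$-filter guarantees expected work $O(n\Lambda+n^2\mu)$. Lemma~\ref{lem:filter} achieves $\mu=O(\Lambda^{-\Omega(\eps/\log(1/\eps))})$ in every dimension. The next theorem shows that this trade-off is the best possible, so that $n\Lambda+n^2\mu=\Omega(n^{2-O(\eps/\log(1/\eps))})$. It does not apply to other methods, such as fast matrix multiplication.

\begin{theorem}[Optimality among filters]\label{thm:filterLB}
There is an absolute constant $C$ such that the following holds for $\eps\le1/40$, finite $p\ge C\eps^{-1}\ln(1/\eps)$ and $\Lambda\ge1$. If $\ell_p^d$ has a $(\Lambda,\mu)$-filter for every $d$, then $\mu\ge\frac1{16}\Lambda^{-32\eps/\ln(1/(4\eps))}$.
\end{theorem}

\begin{proof}
Set
\[
a:=4\eps,\qquad\alpha:=a^p,\qquad\beta:=(1+a)^{-p},\qquad\tau:=\frac{2\ln(1+a)}{\ln(1/a)}\le\frac14,\qquad r:=\frac1{1-\tau}.
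\]
Then $\alpha\le\beta$ and $\alpha^\tau=\beta^2$. For large enough $C$, we also have $2\beta\le\tau$ and $6\beta<(1-\eps)^p$. Let $\xi\le\zeta$ be $\{0,1\}$-valued random variables with means $\alpha$ and $\beta$.

We first claim that $\E[fg]\le\nr f\nr g$ for all nonnegative functions $f=f(\xi)$ and $g=g(\zeta)$. Since $f-\E f$ and $g-\E g$ are multiples of $\xi-\alpha$ and $\zeta-\beta$, we have $|\operatorname{Cov}(f,g)|=\rho\nr{f-\E f}\nr{g-\E g}$, where
\[
\rho=\frac{\alpha(1-\beta)}{\nr{\xi-\alpha}\nr{\zeta-\beta}}
\le\frac{\alpha(1-\beta)}{(1-\alpha)\alpha^{1-\tau}(1-\beta)\beta^{1-\tau}}
\le\frac{2\alpha^\tau}{\beta}=2\beta\le r-1 .
\]
The claim follows from Cauchy--Schwarz and Theorem~\ref{thm:RX}. It extends by induction to functions of $d$ independent copies $(\xi_i,\zeta_i)$: condition on the last copy, apply the inductive hypothesis, and then apply the claim.

Let $x_i:=\lambda\xi_i$ and $y_i:=-\lambda a\zeta_i$, where $\lambda^p=2\beta/(\alpha d)$. Let $y'$ be an independent copy of $y$, and let $d\to\infty$. By the law of large numbers, $\|x\|^p\to2\beta$ and $\|y\|^p\to2\beta^2$ in probability. Also $\|x-y\|^p\ge\lambda^p(1+a)^p\sum_i\xi_i$, which tends to 2. Finally, $\|x-y'\|^p$ concentrates around its mean, which is at most
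\[
\frac{2\beta}{\alpha}\big(\alpha\beta(1+a)^p+\alpha+\beta a^p\big)\le6\beta<(1-\eps)^p .
\]
So with probability $1-o(1)$, all three points lie in $\B$, the pair $x,y$ is far, and the pair $x,y'$ is near.

For a pair $(A_t,B_t)$ of the filter, put $w_t:=\Pr_x[x\in A_t]\Pr_y[y\in B_t]$. The claim gives $\Pr[x\in A_t,\ y\in B_t]\le w_t^{1-\tau}$. Taking expectations over the filter, properties (F1)--(F3) yield
\[
\E\sum_tw_t^{1-\tau}\ge\frac14-o(1),\qquad
\E\sum_tw_t=\E Z(x,y')\le\mu+o(1)\Lambda,\qquad
\E\sum_t\sqrt{w_t}\le\Lambda,
\]
the last by the AM--GM inequality. Since $w^{1-\tau}=(\sqrt w)^{2\tau}w^{1-2\tau}$, H\"older's inequality gives $1/4\le\Lambda^{2\tau}\mu^{1-2\tau}$ in the limit. As $\tau\le1/4$, we conclude that $\mu\ge\Lambda^{-4\tau}/16$. It remains to note that $4\tau\le32\eps/\ln(1/(4\eps))$.
\end{proof}

\end{document}
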